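# Convexifying Spectral Sets under a Fixed Number of Linear Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao described the convex hull of a spectral set $\mathcal S=\lambda^{-1}(\mathcal C)$ in a Fan–Theobald–von Neumann system. We describe the closed convex hull of $\mathcal S\cap\mathcal A$, where $\mathcal A$ constrains $m$ linear forms. We assume that polynomials separate the orbits of $\lambda$, which holds for normal decomposition systems and for the systems induced by hyperbolic polynomials. The description is an exact formula for the support function, valid for every $\mathcal C$ and every $m$.

For spectra in the unit ball, the formula reduces, up to an error $\varepsilon$ in the objective and the side constraints, to $\lceil q(21N/\varepsilon)^{5m+1}\rceil$ problems in the spectrum alone. Here $N$ is the dimension and $q$ is the number of components of a generic orbit. For eigenvalues and singular values, $q\le2$.

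For real symmetric matrices, fixed $m$, and bounded spectra depending polynomially on a fixed number of parameters, we obtain a deterministic algorithm that is polynomial in the input size and $\log(1/\varepsilon)$. For polytopes of spectra, that task is NP-hard already when $m=2$.

## 1 Introduction

Let $\mathbb E$ be a Euclidean space of dimension $N\ge1$, and let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone. A map $\lambda:\mathbb E\to\mathcal K$ is a *spectral map*, and defines a Fan–Theobald–von Neumann (FTvN) system [Gow19], if it has two properties.

- **(P1)** $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$ for all $x,y\in\mathbb E$.
- **(P2)** Given $\mu\in\mathcal K$ and $y\in\mathbb E$, equality in (P1) holds for some $x$ with $\lambda(x)=\mu$.

Such a map is norm-preserving, positively homogeneous and 1-Lipschitz. The principal examples come from normal decomposition systems [Lew96] and complete isometric hyperbolic polynomials [Bau01]. They include the eigenvalue and singular-value maps. Each $\mathcal C\subseteq\mathbb R^n$ defines a *spectral set* $\mathcal S=\lambda^{-1}(\mathcal C)$.

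### 1.1 Motivation and existing results

Under additional assumptions on $\mathcal C$, Zhao [Zha24a] gave a projection-based description of $\operatorname{clconv}\mathcal S$. In its final form [Zha24b, Theorem 3.2], the result says that, whenever $\mathcal C\cap\mathcal K\neq\emptyset$,

$$\operatorname{conv}\mathcal S=\{x:\exists\,\mu\in\operatorname{conv}(\mathcal C\cap\mathcal K)\ \text{ s.t. }\ \lambda(x)-\mu\in\mathcal K^\circ\}.\tag{1}$$

Special cases appear in [KTR22, SS20].

The optimization problems that motivate (1) also have affine constraints $x\in\mathcal A$. The set to convexify is then $\mathcal S\cap\mathcal A$, and (1) supplies only the relaxation $(\operatorname{conv}\mathcal S)\cap\mathcal A$. This can fail even to detect infeasibility. No rank-one projector in $\mathbb S^2$ has $X_{11}=1/2$ and $X_{12}=0$, but $I/2$ is feasible for the relaxation.

Convexity theorems for generalized numerical ranges [Wes75, Poo80] cover two linear forms on a matrix orbit. For more constraints, Li and Xie [LX23] bound the rank of solutions of the relaxation. The closest algorithmic results concern bounded rank. Systems of a fixed number of quadratic constraints, which correspond to rank one, are tractable [Bar93, GP05, Bie16]. Fair principal component analysis is tractable for two groups, or when the number of groups and the rank are both fixed [TSS19].

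### 1.2 Main contributions

Formula (1) rests on the fact that one eigenbasis, that of the objective, is optimal for all spectra at once. We determine what replaces this fact when $m$ linear forms are constrained.

1. For spectral maps whose orbits are separated by polynomials, we give an exact formula for the support function of $\mathcal S\cap\mathcal A$. The case $m=0$ is the closed form of (1). See Theorem 1(a).
2. For these maps, one finite list of eigenbases serves all spectra and all right-hand sides to accuracy $\varepsilon$. For fixed $m$, its length is polynomial in $N$, $1/\varepsilon$ and the number of components of a generic orbit. See Theorem 1(b).
3. On $\mathbb S^n$, fix $m$ and suppose that the spectra are bounded and depend polynomially on a fixed number of parameters. Then approximate optimization and membership for the hull take deterministic time polynomial in the input size and $\log(1/\varepsilon)$. Neither the rank nor the number of distinct eigenvalues is restricted. See Theorem 2 and Corollary 2.
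4. The last result cannot extend to all polytopes $\mathcal C$ unless P = NP. See Proposition 1.

We use support functions because semidefinite lifts need not survive side constraints. Ten sign constraints on the positive semidefinite matrices of rank at most one in $\mathbb S^5$ give the completely positive cone as convex hull. This cone has no semidefinite lift, since its dual has none [BKT22].

### 1.3 Notation

Put $V=\operatorname{span}\mathcal K$ and $r=\dim V$. The interior of $\mathcal K$ is taken in $V$. The *orbit* of $\mu\in\mathcal K$ is $[\mu]=\lambda^{-1}(\mu)$. We write $\sigma_{\mathcal U}$ for the support function of $\mathcal U$, with $\sup\emptyset=-\infty$. Matrices in $\mathbb S^n$ carry the Frobenius norm.

## 2 Preliminaries

**Definition 1.** A polynomial on $\mathbb E$ is *invariant* if it is constant on each orbit. The map $\lambda$ is *algebraic* if invariant polynomials separate distinct orbits.

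Normal decomposition systems are algebraic, because their orbits are those of a compact linear group. Systems induced by a hyperbolic polynomial $p$ are algebraic, because the coefficients of $t\mapsto p(td-x)$ separate orbits.

**Definition 2.** A *frame* is a linear isometry $J:V\to\mathbb E$ with $\lambda(J\mu)=\mu$ for all $\mu\in\mathcal K$. The frames form a compact set $\mathcal J$. Let $q$ be its number of connected components.

On $\mathbb S^n$, the frames are the maps $\mu\mapsto U\operatorname{Diag}(\mu)U^\top$ with $U$ orthogonal.

We use the following theorem of Terng [Ter85]; see also [PT88, Chapter 6]. Let $M$ be a compact connected submanifold of a Euclidean space. Suppose that its normal bundle is spanned by parallel fields, and that the shape operator of every parallel normal field has constant eigenvalues. Identify the affine normal spaces by parallel transport. Then the focal hyperplanes are exactly the mirrors of a finite reflection group, and the endpoint map is injective on $M\times\Delta$ for every open chamber $\Delta$.

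The next lemma places algebraic spectral maps within this classical theory.

**Lemma 1.** *Let $\lambda$ be algebraic. There is an open cone $\mathcal K_g\subseteq\operatorname{int}\mathcal K$, dense in $\mathcal K$, such that the following hold.*

*(i) Every $x$ equals $J\lambda(x)$ for some frame $J$. For $\mu\in\mathcal K_g$, the orbit $[\mu]$ is a compact smooth submanifold, $J\mapsto J\mu$ is a homeomorphism $\mathcal J\to[\mu]$, and the normal space at $J\mu$ is $JV$.*

*(ii) To each component $\mathcal J'$ of $\mathcal J$ belong a finite reflection group on $V$, a system of positive unit roots $\alpha$ that are nonnegative on $\mathcal K$, and integers $m_\alpha\ge1$. For $J\in\mathcal J'$ there is an orthogonal decomposition*

$$(JV)^\perp=\bigoplus_\alpha E_\alpha,\qquad\dim E_\alpha=m_\alpha.$$

*For $\mu\in\mathcal K_g$ and $p\in V$, the normal field $J\mu\mapsto Jp$ on $[\mu]$ is smooth. Its derivative acts on $E_\alpha$ as multiplication by $\langle\alpha,p\rangle/\langle\alpha,\mu\rangle$.*

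*(iii) For each open chamber $\Delta$ of this group, $(J,p)\mapsto Jp$ is injective on $\mathcal J'\times\Delta$.*

*Proof.* Put $h_p=\langle p,\lambda(\cdot)\rangle$ for $p\in V$. For $\mu\in\mathcal K$, (P1) and (P2) give $h_\mu=\sigma_{[\mu]}$.

Suppose that $\lambda$ is differentiable at $x$, and set $J=D\lambda(x)^*$. Then $J\mu=\nabla h_\mu(x)$ is the unique maximizer of $\langle\cdot,x\rangle$ on $[\mu]$. Thus $J$ preserves norms on $\mathcal K$, hence on $V$, and is a frame. Uniqueness of the maximizers shows that $J\lambda(x)=x$, and that no other frame has this property. Rademacher's theorem and compactness now give a frame through every $x$.

For an invariant polynomial $a$, the polynomial $\bar a=a\circ J$ is independent of $J$, and $a=\bar a\circ\lambda$. The polynomials $\bar a$ separate the points of $\mathcal K$. By the constant rank theorem, their gradients therefore span $V$ at some point. Homogeneous components of invariants are invariant. So there are homogeneous invariants $a_1,\dots,a_r$ with

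$$j:=\det(\nabla\bar a_1,\dots,\nabla\bar a_r)\not\equiv0.$$

Let $\mathcal K_g=\{\mu\in\operatorname{int}\mathcal K:j(\mu)\ne0\}$. By continuity and the inverse function theorem, $\lambda$ is smooth on $\lambda^{-1}(\mathcal K_g)$. It is a submersion there, because $D\lambda^*$ is a frame. This proves (i).

Let $H_p=\nabla^2h_p$, and take $\mu,\nu\in\mathcal K_g$. Since $\nabla h_p(J\mu)=Jp$, the operator $H_p(J\mu)$ vanishes on $JV$ and preserves $T=(JV)^\perp$. On $[\mu]$ we have $\nabla h_\mu=\mathrm{id}$ and $\nabla h_p\circ\nabla h_\nu=\nabla h_p$. Differentiating gives, on $T$,

$$H_\mu(J\mu)=I,\qquad H_p(J\nu)H_\nu(J\mu)=H_p(J\mu).\tag{2}$$

Taking $p=\mu$ shows that $H_\nu(J\mu)$ is invertible on $T$. Hence $H_p(J\mu)H_\nu(J\mu)^{-1}$ is symmetric, and so the operators $H_p(J\mu)$ commute.

Their joint eigenvalues are linear in $p$ and equal $1$ at $p=\mu$. They are nonnegative for $p\in\mathcal K$, where $h_p$ is convex. We may therefore write them as $\langle\alpha,p\rangle/\langle\alpha,\mu\rangle$, with unit vectors $\alpha$ that are nonnegative on $\mathcal K$. By (2), the vectors $\alpha$ and the eigenspaces $E_\alpha$ do not depend on $\mu$.

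For a unit vector $u\in E_\alpha$ and an invariant $a$, the chain rule gives

$$\langle\alpha,\nu\rangle\,\nabla^2a(J\nu)[u,u]=\langle\alpha,\nabla\bar a(\nu)\rangle.$$

This is a polynomial identity in $\nu$, so $j$ vanishes on $\alpha^\perp$. Only finitely many $\alpha$ are therefore possible. By continuity, the vectors $\alpha$ and their multiplicities are constant on $\mathcal J'$.

The normal fields $J\mu\mapsto Jp$ have tangential derivatives, so they are parallel. Terng's theorem applies to each component of $[\mu]$, with focal hyperplanes $\alpha^\perp$. It gives the rest of (ii), and (iii). ∎

**Definition 3.** The *index* of $(J,p)\in\mathcal J\times V$ is

$$\operatorname{ind}(J,p)=\sum_{\alpha:\ \langle\alpha,p\rangle<0}m_\alpha.$$

For $y\in\mathbb E$, let

$$\mathcal J_m(y)=\{J\in\mathcal J:\ y=Jp\text{ for some }p\text{ with }\operatorname{ind}(J,p)\le m\}.$$

The set $\mathcal J_m(y)$ contains every frame with $J\lambda(y)=y$, so it is nonempty. The index is lower semicontinuous, so the relation $J\in\mathcal J_m(y)$ is closed in $(J,y)$. Up to sign convention, this is the classical Morse index of a height function [HPT88].

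**Lemma 2.** *For almost every $y$, we have $|\mathcal J_m(y)|\le q(r+1)^m$.*

*Proof.* The manifold $\mathcal J\times V$ has dimension $N$, so the points $Jp$ with $p$ on a mirror form a null set. For any other $y$, Lemma 1(iii) allows at most one frame for each component and chamber.

A chamber of index at most $m$ is separated from the positive chamber by at most $m$ mirrors. It corresponds to a product of at most $m$ simple reflections. There are at most $(r+1)^m$ such products. ∎

## 3 First Main Result

Let $P$ be an orthogonal projector of rank $m$ on $\mathbb E$. A *side constraint* is a set $\mathcal A=\{x:Px\in B\}$, where $B$ is arbitrary. This includes any system of $m$ linear equations or inequalities. Define

$$\mathcal A_\varepsilon=\{x:\operatorname{dist}(x,\mathcal A)\le\varepsilon\},\qquad
\mathcal F(c)=\operatorname{cl}\bigcup_{v\in\operatorname{ran}P}\mathcal J_m(c+v).$$

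**Theorem 1.** *Let $\lambda$ be an algebraic spectral map.*

*(a) For every $\mathcal C$ and every side constraint $\mathcal A$, the support function of $\mathcal S\cap\mathcal A$ is*

$$\tau(c)=\sup\{\langle c,J\mu\rangle:\ J\in\mathcal F(c),\ \mu\in\mathcal C\cap\mathcal K,\ J\mu\in\mathcal A\}.$$

*Consequently,*

$$\operatorname{clconv}(\mathcal S\cap\mathcal A)=\{x:\langle c,x\rangle\le\tau(c)\ \text{ for all }c\in\mathbb E\}.\tag{3}$$

*(b) Let $m\ge1$, $\|c\|\le1$ and $0<\varepsilon\le1$. Put $k=\lceil q(21N/\varepsilon)^{5m+1}\rceil$. Independently for $i=1,\dots,k$, draw $y_i$ uniformly from*

$$\{c+v:\ \|Pv\|\le21/\varepsilon,\ \|(I-P)v\|\le\varepsilon/9\},$$

*and then draw $J_i$ uniformly from $\mathcal J_m(y_i)$. With probability at least $1-e^{-12N/\varepsilon}$, every $x\in\mathbb E$ has an index $i$ with*

$$\|P(J_i\lambda(x)-x)\|\le\varepsilon\|x\|,\qquad
\langle c,J_i\lambda(x)-x\rangle\ge-\varepsilon\|x\|.\tag{4}$$

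The frames $J_i$ depend on neither $\mathcal C$ nor $B$.

**Corollary 1.** *Suppose that (4) holds and that $\mathcal C\cap\mathcal K$ lies in the unit ball. Then, for every side constraint $\mathcal A$,*

$$\sigma_{\mathcal S\cap\mathcal A}(c)-\varepsilon
\le\max_{i\le k}\ \sup\{\langle c,J_i\mu\rangle:\mu\in\mathcal C\cap\mathcal K,\ J_i\mu\in\mathcal A_\varepsilon\}
\le\sigma_{\mathcal S\cap\mathcal A_\varepsilon}(c).$$

*If $\mathcal C\cap\mathcal K$ and $\mathcal A$ are convex, the middle term consists of $k$ convex programs in $r$ variables.*

*Proof.* For the first inequality, apply (4) to each $x\in\mathcal S\cap\mathcal A$. For the second, note that $J_i\mu\in\mathcal S$. ∎

### 3.1 Some special cases

**No side constraints.** Let $m=0$ and $\mathcal A=\mathbb E$. By (P1), a frame with $J\lambda(c)=c$ is optimal, so $\tau(c)=\sigma_{\mathcal C\cap\mathcal K}(\lambda(c))$. By (P1) and (P2), the condition in (3) then says that

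$$\langle\nu,\lambda(x)\rangle\le\sigma_{\mathcal C\cap\mathcal K}(\nu)\qquad\text{for all }\nu\in\mathcal K.$$

Equivalently, $\lambda(x)\in\operatorname{cl}(\operatorname{conv}(\mathcal C\cap\mathcal K)+\mathcal K^\circ)$. This is the closed form of (1).

**Eigenvalues.** On $\mathbb S^n$ we have $q=1$. The roots are $(e_i-e_j)/\sqrt2$ for $i<j$, with multiplicity one. Thus

$$\operatorname{ind}(J,p)=|\{i<j:p_i<p_j\}|.$$

The frames in $\mathcal J_m(Y)$ arise from sorted eigenbases of $Y$ by at most $m$ swaps of adjacent vectors. For Hermitian matrices the multiplicity is two, and $\lfloor m/2\rfloor$ swaps suffice.

**Singular values.** Here $q=2$ for real square matrices. For all other real or complex formats, $q=1$.

**Vectors.** The absolute-value and reordering maps have $q=2^n$ and $q=n!$. For these maps the bound in (b) is not polynomial.

**The Euclidean norm.** Let $\lambda(x)=\|x\|$ and $N>m$. Frames are unit vectors, and (4) forces their projections to form an $\varepsilon$-net of the unit $m$-ball. At least $\varepsilon^{-m}$ frames are needed. The exponent in (b) is therefore optimal up to a constant factor.

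### 3.2 Proof of Theorem 1

Bounding an index by the number of constraints is a classical idea in second-order optimality theory [Yua90, Aru00]. We need a penalized version.

**Lemma 3.** *Let $L$ be a linear map of rank at most $m$ from $\mathbb E$ to a Euclidean space. Let $g,x_0\in\mathbb E$ and $t>0$. There is a frame $J$ such that $x=J\lambda(x_0)$ satisfies*

$$J\in\mathcal J_m\big(g-tL^*L(x-x_0)\big),\qquad
\langle g,x-x_0\rangle\ge\tfrac t2\|L(x-x_0)\|^2.$$

*Proof.* Both conclusions are closed conditions. By compactness of $\mathcal J$, we may assume that $\mu=\lambda(x_0)\in\mathcal K_g$. Let $x=J\mu$ maximize

$$\langle g,x\rangle-\tfrac t2\|L(x-x_0)\|^2$$

over $[\mu]$. Comparison with $x_0$ gives the inequality.

The first-order condition says that $g-tL^*L(x-x_0)=Jp$ for some $p\in V$. By Lemma 1(ii), the second-order condition is

$$-\sum_\alpha\frac{\langle\alpha,p\rangle}{\langle\alpha,\mu\rangle}\|u_\alpha\|^2-t\|Lu\|^2\le0
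\qquad\text{for all }u=\sum_\alpha u_\alpha,\quad u_\alpha\in E_\alpha.$$

Hence $L$ is injective on the sum of the spaces $E_\alpha$ with $\langle\alpha,p\rangle<0$. This gives $\operatorname{ind}(J,p)\le m$. ∎

*Proof of Theorem 1(a).* Every point $J\mu$ in the definition of $\tau$ lies in $\mathcal S\cap\mathcal A$. Conversely, let $x_0\in\mathcal S\cap\mathcal A$. Apply Lemma 3 with $g=c$ and $L=P$, and let $t\to\infty$. A limit point $J$ of the resulting frames lies in $\mathcal F(c)$ and satisfies

$$PJ\lambda(x_0)=Px_0,\qquad\langle c,J\lambda(x_0)\rangle\ge\langle c,x_0\rangle.$$

Thus $\tau=\sigma_{\mathcal S\cap\mathcal A}$. ∎

For part (b), a grid of multipliers is not enough, because frames vary discontinuously at repeated eigenvalues. We compare volumes instead. The key step moves $p$ away from the mirrors while keeping the frame fixed.

**Lemma 4.** *Let $m\ge1$, $\|c\|\le1$ and $0<\eta\le1$. Let $x_0$ be a unit vector with $\mu=\lambda(x_0)\in\mathcal K_g$. Call a frame $J$ good if*

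$$\|P(J\mu-x_0)\|\le\eta,\qquad\langle c,J\mu-x_0\rangle\ge-\eta.$$

*Write $Z(a,b)=\{c+v:\|Pv\|\le a,\ \|(I-P)v\|\le b\}$. Draw $y$ uniformly from $Z=Z(7/\eta,\eta/3)$, and then $J$ uniformly from $\mathcal J_m(y)$. Then $J$ is good with probability at least $q^{-1}(\eta/(7N))^{5m}$.*

*Proof.* Set

$$s=\frac{\eta N}{3(N+1)}\ge\frac\eta6,\qquad t=\frac6{\eta^2},\qquad\delta=\frac s{N^2},\qquad G=Z(s,s).$$

Define two maps on $\mathcal J\times V$ by

$$\Phi(J,p)=Jp,\qquad\Psi(J,p)=Jp+tP(J\mu-x_0).$$

Let $\Omega$ consist of the pairs $(J,p)$ such that $J$ is good, $\operatorname{ind}(J,p)\le m$, and $Jp\in Z(s+6/\eta,s)$.

*Step 1: $G\subseteq\Psi(\Omega)$.* For $g\in G$ we have $\|g-c\|\le\eta/2$ and $\|g\|\le3/2$. Lemma 3 with $L=P$ gives a pair $(J,p)$ of index at most $m$ such that $g=\Psi(J,p)$ and

$$\tfrac t2\|P(J\mu-x_0)\|^2\le\langle g,J\mu-x_0\rangle\le3.$$

It follows that $\|P(J\mu-x_0)\|\le\eta$ and $\langle c,J\mu-x_0\rangle\ge-2\|g-c\|\ge-\eta$. Also, $Jp-g$ lies in $\operatorname{ran}P$ and has norm at most $6/\eta$. Hence $(J,p)\in\Omega$.

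*Step 2: Jacobians.* On each component of $\mathcal J$, use the Riemannian measure of $[\mu]$ divided by $\prod_\alpha\langle\alpha,\mu\rangle^{m_\alpha}$. Let $D_p$ act as the identity on $JV$ and as $\langle\alpha,p\rangle$ on $E_\alpha$. Let $\Pi$ be the projector onto $(JV)^\perp$.

Identify the tangent space $(JV)^\perp\times V$ with $\mathbb E$ by $(u,d)\mapsto u+Jd$. Lemma 1(ii) gives

$$D\Phi=D_pD_\mu^{-1},\qquad D\Psi=D_pD_\mu^{-1}+tP\Pi.$$

With our normalization, the Jacobians are

$$\operatorname{Jac}\Phi=|\det D_p|,\qquad\operatorname{Jac}\Psi=|\det(D_p+Q)|,\qquad Q=tP\Pi D_\mu.$$

The operator $Q$ has rank at most $m$ and operator norm at most $t$.

*Step 3: moving away from the mirrors.* For an open chamber $\Delta$, let $\rho_\Delta$ be the sum of the unit roots that are positive on $\Delta$. There are at most $N$ such roots, so $\|\rho_\Delta\|\le N$.

The reflection in a simple root $\beta$ permutes the other positive roots, so $\langle\beta,\rho_\Delta\rangle=1$. Every positive unit root is a nonnegative combination of simple roots, with coefficient sum at least one. Its inner product with $\rho_\Delta$ is therefore at least one.

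For $p\in\Delta$, put $p'=p+\delta\rho_\Delta$. Then $p'\in\Delta$, $\|p'-p\|\le s/N$, and

$$|\langle\alpha,p'\rangle|\ge|\langle\alpha,p\rangle|+\delta\qquad\text{for all }\alpha.$$

In an orthonormal basis adapted to $JV$ and the spaces $E_\alpha$, expand

$$\det(D_p+Q)=\sum_{|I|\le m}\det Q_{I,I}\prod_{i\notin I}(D_p)_{ii}.$$

Each $|(D_{p'})_{ii}|$ is at least $\max\{|(D_p)_{ii}|,\delta\}$. Consequently,

$$\operatorname{Jac}\Psi(J,p)\le(1+Nt/\delta)^m\operatorname{Jac}\Phi(J,p')
\le(37N^3/\eta^3)^m\operatorname{Jac}\Phi(J,p').\tag{5}$$

*Step 4: counting.* Off the mirrors, which form a null set, the map $(J,p)\mapsto(J,p')$ is injective and preserves measure. It preserves the frame and the index. If $(J,p)\in\Omega$, then $Jp'\in Z$.

Let $n(y)$ be the number of good frames in $\mathcal J_m(y)$. Step 1, (5), and the area formula for $\Psi$ and $\Phi$ give

$$\operatorname{vol}G\le\int_\Omega\operatorname{Jac}\Psi\le(37N^3/\eta^3)^m\int_Zn(y)\,dy.$$

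Moreover,

$$\frac{\operatorname{vol}Z}{\operatorname{vol}G}=\Big(\frac7{\eta s}\Big)^m\Big(1+\frac1N\Big)^{N-m}\le e\,(42/\eta^2)^m.$$

By Lemma 2, the probability of drawing a good frame is at least

$$\Big[e\,q\,\big(1554\,(r+1)N^3/\eta^5\big)^m\Big]^{-1}.$$

The claim follows from $r+1\le2N$ and $3108\,e<7^5$. ∎

*Proof of Theorem 1(b).* Put $\eta=\varepsilon/3$. Unit vectors with spectrum in $\mathcal K_g$ are dense in the unit sphere. Choose an $\eta$-net of at most $(9/\varepsilon)^N\le e^{9N/\varepsilon}$ such vectors.

By Lemma 4, a given net point has no good frame among $J_1,\dots,J_k$ with probability at most $e^{-21N/\varepsilon}$. So, with the stated probability, every net point has a good frame.

Each map $x\mapsto J\lambda(x)-x$ is 2-Lipschitz. Hence (4) holds on the unit sphere with error $3\eta=\varepsilon$. Homogeneity extends it to $\mathbb E$. ∎

## 4 Second Main Result

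Now let $\lambda$ be the eigenvalue map on $\mathbb S^n$, and let

$$\mathcal A=\{X:\ b_i^-\le\langle A_i,X\rangle\le b_i^+,\ i=1,\dots,m\}.$$

The objective is $\langle A_0,X\rangle$. All data are rational and scaled so that $\|A_i\|\le1$ for $0\le i\le m$.

We say that the spectra have *$d$ parameters* if

$$\mathcal C\cap\mathcal K=\{\mu(\theta):\theta\in\Theta\},$$

where $\mu$ is a polynomial map and $\Theta\subseteq\mathbb R^d$ is given by a Boolean combination of polynomial inequalities. All polynomials have rational coefficients and are encoded densely. A prescribed rational spectrum is the simplest example.

**Theorem 2.** *Fix $m\ge1$ and $d$. Suppose that the spectra have $d$ parameters and lie in the unit ball. Given a rational $\varepsilon\in(0,1)$, a deterministic algorithm either correctly reports that $\mathcal S\cap\mathcal A=\emptyset$, or returns a rational $X\in\mathbb S^n$ with*

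$$\operatorname{dist}(X,\mathcal S)\le\varepsilon,\qquad
b_i^--\varepsilon\le\langle A_i,X\rangle\le b_i^++\varepsilon\quad(1\le i\le m),\tag{6}$$

*and $\langle A_0,X\rangle\ge\sigma_{\mathcal S\cap\mathcal A}(A_0)-\varepsilon$. Its bit complexity is polynomial in the input size and $\log(1/\varepsilon)$.*

### 4.1 An example

Fair principal component analysis maximizes $\min_{i\le m}\langle A_i,X\rangle$ over the orthogonal projectors of a given rank [TSS19]. These projectors form one orbit. Theorem 2 and bisection solve the problem to accuracy $\varepsilon$ in polynomial time for every fixed number of groups, with the rank as part of the input.

### 4.2 Proof of Theorem 2

We use the following standard fact [BPR06]. For first-order formulas over the reals with a fixed number of variables, decision, quantifier elimination and the computation of algebraic sample points take time polynomial in the formula length, the degrees and the coefficient sizes. Below, "poly" denotes a polynomial in the input size and $\log(1/\varepsilon)$.

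There are two obstacles to applying this fact to the multipliers of Lemma 3. The first is repeated eigenvalues. We limit them by a perturbation, in the spirit of the corank bounds in [Bar93, GP05]. The second is that a weighted sum of sorted eigenprojectors can have exponential algebraic degree. We remove it with Newman's rational approximation of the sign function [New64].

**Lemma 5.** *Let $Y\in\mathbb S^n$ depend affinely, with rational coefficients, on a fixed number of variables. Let $M\ge1$ and $\delta,\eta\in(0,1)$ be rational. In time polynomial in the encoding length of these data, one can compute symmetric matrices $R_1,\dots,R_n$ of rational functions without real poles such that*

$$\sum_j\|R_j-\Pi_j(Y)\|\le\eta$$

*whenever $\|Y\|\le M$ and all eigenvalue gaps of $Y$ are at least $\delta$. Here $\Pi_j(Y)$ is the eigenprojector of $\lambda_j(Y)$.*

*Proof.* For a positive even integer $l$, put

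$$f(t)=\prod_{a=\lfloor\log_2\delta\rfloor}^{\lceil\log_2(2M)\rceil}(t+2^a)^l,\qquad
\vartheta(t)=\frac{f(t)}{f(t)+f(-t)}.$$

The denominator is positive on $\mathbb R$, and $\vartheta(t)+\vartheta(-t)=1$. Each $t\in[\delta,2M]$ is within a factor two of some $2^a$ in the product. Thus $f(-t)/f(t)\le3^{-l}$, and $|\vartheta(t)-1|\le3^{-l}$.

Taking the partial trace over the first factor, define

$$\mathcal N(Y)=\tfrac12I+\operatorname{tr}_1\vartheta(Y\otimes I-I\otimes Y).$$

On the $j$th eigenvector of $Y$, this matrix has eigenvalue $\frac12+\sum_i\vartheta(\lambda_i-\lambda_j)$. That number is within $n3^{-l}$ of $j$.

Let $\ell_1,\dots,\ell_n$ be the Lagrange polynomials for the nodes $1,\dots,n$, and put $R_j=\ell_j(\mathcal N(Y))$. The derivatives $\ell_j'$ are bounded by $n(n+1)^n$ on $[0,n+1]$. Hence $l=O(n\log(n+1)+\log(1/\eta))$ suffices.

By Cramer's rule, the construction needs only products and determinants of polynomial-size matrices. Their entries are polynomials in a fixed number of variables, with polynomially bounded degree and coefficient size. ∎

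*Proof of Theorem 2.* If $n\le m$, the whole problem has a fixed number of variables. So assume that $n>m$. Put $\eta=\varepsilon/6$ and $R=8/\eta$.

*Step 1: few small gaps.* We compute rational matrices $A_i'$ with $\|A_i'-A_i\|\le\eta$, and a rational $\delta_0\ge2^{-\mathrm{poly}}$, with the following property. For all $\|y\|\le R$, the matrix

$$Y(y)=A_0'+\sum_{i=1}^my_iA_i'$$

has at most $m$ gaps $\lambda_j-\lambda_{j+1}$ smaller than $\delta_0$.

Choose $v_1,\dots,v_n\in\mathbb Z^{m+1}$ successively. For every $i<j$, require $v_j-v_i$ to lie outside every span of at most $m$ differences of $v_1,\dots,v_{j-1}$. This excludes $n^{O(m)}$ proper affine subspaces. Each meets the curve $(t,t^2,\dots,t^{m+1})$ in at most $m+1$ points, so $v_j$ can be found by trial.

For nonzero $\xi\in\mathbb C^{m+1}$, the numbers $\xi\cdot v_j$ take at least $n-m$ distinct values. Otherwise, $m+1$ of them would repeat earlier values, and $\xi$ would annihilate $m+1$ independent differences. Let $B_0,\dots,B_m$ be the diagonal matrices formed from the respective coordinates of $v_1,\dots,v_n$.

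The number of distinct eigenvalues of a complex matrix $Y$ equals the rank of $(\operatorname{tr}Y^{a+b})_{0\le a,b<n}$. Therefore the condition

$$\sum_{i=0}^m\xi_i(\zeta_0A_i+\zeta_1B_i)\ \text{ has fewer than }n-m\text{ distinct eigenvalues}$$

defines a Zariski closed subset of $\mathbb P^1\times\mathbb P^m$. Its projection to $\mathbb P^1$ is Zariski closed and omits $[0:1]$, so it is finite.

Set $A_i'=A_i+\zeta B_i$. For all but finitely many real $\zeta$, the polynomial

$$h(y)=\det\big(\operatorname{tr}Y(y)^{a+b}\big)_{0\le a,b<n-m}
=\sum_{|I|=n-m}\ \prod_{\substack{i,j\in I\\i<j}}(\lambda_i-\lambda_j)^2$$

is positive on $\mathbb R^m$. By quantifier elimination, there are only polynomially many exceptional $\zeta$. We can thus find a sufficiently small admissible rational $\zeta$, and then a lower bound $2^{-\mathrm{poly}}$ for $h$ on $\|y\|\le R$.

On this ball, all eigenvalue differences are at most $2^{\mathrm{poly}}$. Hence some $n-m$ eigenvalues are pairwise at least $2^{-\mathrm{poly}}$ apart. Dividing this separation by $n$ gives $\delta_0$.

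*Step 2: a nearly sorted witness.* Let $X_0\in\mathcal S\cap\mathcal A$ have spectrum $\mu=\mu(\theta)$. Apply Lemma 3 with

$$g=A_0',\qquad L=(\langle A_i',\cdot\rangle)_{i=1}^m,\qquad t=8/\eta^2.$$

We obtain $X_1\in[\mu]$ with

$$\|L(X_1-X_0)\|\le\eta,\qquad\langle A_0',X_1-X_0\rangle\ge0.\tag{7}$$

The multiplier $y=-tL(X_1-X_0)$ has norm at most $R$. After sorting the frame, we can write

$$Y(y)=U\operatorname{Diag}(z)U^\top,\qquad X_1=\sum_j\mu_{w(j)}u_ju_j^\top.$$

Here $U=(u_1,\dots,u_n)$ is orthogonal, $z$ is nonincreasing, and the permutation $w$ has at most $m$ inversions.

*Step 3: opening the small gaps.* Let $T$ be the set of indices adjacent to a gap of $z$ smaller than $\delta_0$. Then $|T|\le2m$. Also, $|z_i-z_j|\ge\delta_0$ whenever $i\ne j$ are not both in $T$.

By Cauchy–Binet, some row set $I$ with $|I|=|T|$ has $|\det U_{I,T}|\ge n^{-m}$. The singular values of $U_{I,T}$ are at most one, so its inverse has operator norm at most $n^m$. Hence there is a symmetric $Z_0$, supported on $I\times I$ and of norm at most poly, such that $F=U^\top Z_0U$ satisfies

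$$F_{T,T}=\operatorname{Diag}(|T|,\dots,1).$$

If $T$ is empty, take $Z_0=0$.

Define a skew-symmetric matrix $H$ by $H_{ij}=F_{ij}/(z_j-z_i)$ when $i\ne j$ are not both in $T$, and $H_{ij}=0$ otherwise. For $0<s\le1$, Taylor's formula gives

$$e^{-sH}(\operatorname{Diag}(z)+sF)e^{sH}=\operatorname{Diag}(z_j+sF_{jj})+E_s,\qquad\|E_s\|\le\Gamma s^2.$$

Here $\Gamma=2^{\mathrm{poly}}$ can be computed from the input and chosen to bound $\|H\|$ and $\|F\|$ as well.

If $s(1+2\Gamma)\le\delta_0$, the numbers $z_j+sF_{jj}$ decrease with gaps at least $s$. Suppose also that $\Gamma s\le1/4$. Weyl's inequality then shows that $Y'=Y(y)+sZ_0$ has gaps at least $s/2$. The Davis–Kahan theorem gives

$$\|\Pi_j(Y')-u_ju_j^\top\|=O(\Gamma s).$$

We can therefore fix a rational $s\ge2^{-\mathrm{poly}}$, depending only on the input, for which the gap bound holds, $\|sZ_0\|\le1$, and

$$\Big\|\sum_j\mu_{w(j)}\Pi_j(Y')-X_1\Big\|\le\eta.\tag{8}$$

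*Step 4: the algorithm.* Enumerate the $n^{O(m)}$ pairs $(I,w)$ in which $|I|\le2m$ and $w$ has at most $m$ inversions. For each pair, take as variables $y\in\mathbb R^m$, $\theta\in\Theta$, and a symmetric matrix $Z$ supported on $I\times I$. The number of variables is bounded in terms of $m$ and $d$.

With $Y'=Y(y)+Z$ and $M=3+2mR$, impose

$$\|Y'\|^2\le M^2,\qquad
\prod_{i<j}(\lambda_i(Y')-\lambda_j(Y'))^2\ge(s/2)^{n(n-1)}.\tag{9}$$

These conditions are polynomial in the variables. They force all gaps to be at least $\delta=(s/(4M))^{n(n-1)/2}$. Apply Lemma 5 to $Y'$, and put

$$\widetilde X=\sum_j\mu_{w(j)}(\theta)R_j.$$

At every point satisfying (9), we have $\operatorname{dist}(\widetilde X,\mathcal S)\le\eta$. Add the constraints

$$b_i^--5\eta\le\langle A_i,\widetilde X\rangle\le b_i^++5\eta\qquad(1\le i\le m).$$

By (7), (8) and $\|A_i'-A_i\|\le\eta$, each $X_0\in\mathcal S\cap\mathcal A$ yields a solution of one of these systems with

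$$\langle A_0,\widetilde X\rangle\ge\langle A_0,X_0\rangle-4\eta.$$

If all the systems are infeasible, report that $\mathcal S\cap\mathcal A=\emptyset$. Otherwise, use bisection on $[-2,2]$ to find an algebraic solution whose objective is within $\eta$ of the supremum over all systems. Round its matrix $\widetilde X$ to a rational symmetric matrix within distance $\eta$.

All errors are at most $6\eta=\varepsilon$, and all steps take polynomial time. ∎

### 4.3 Membership in the convex hull

**Corollary 2.** *Under the assumptions of Theorem 2, let $\bar X\in\mathbb S^n$ be rational. In deterministic time polynomial in the input size and $\log(1/\varepsilon)$, one can do one of the following:*

- *conclude correctly that $\bar X\notin\operatorname{clconv}(\mathcal S\cap\mathcal A)$;*
- *find a convex combination of matrices satisfying (6) that lies within $\varepsilon$ of $\bar X$.*

*Proof.* We use the ellipsoid method as in [GLS88]. We may assume that $\|\bar X\|\le1$. Put $\eta=\varepsilon/4$, and search the unit ball for a separating direction.

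At a query $G$ in the ball, apply Theorem 2 with objective $G$ and accuracy $\eta$. If it reports emptiness, stop. Otherwise, let $X_G$ be its output. If $\langle G,\bar X-X_G\rangle>\eta$, then $G$ separates $\bar X$ from the hull. If not, cut off $G$ by the inequality $\langle\cdot,\bar X-X_G\rangle\ge2\eta$.

Suppose that $\bar X$ is farther than $4\eta$ from the convex hull of the collected matrices. Then some unit $G_*$ satisfies $\langle G_*,\bar X-X_G\rangle>4\eta$ for all of them. Since $\|\bar X-X_G\|\le3$, the ball of radius $\eta/4$ about $\frac34G_*$ survives every cut. After polynomially many iterations, this contradicts the volume bound of the ellipsoid method.

A convex quadratic program now finds the required combination. ∎

## 5 Limits of the Second Result

Theorem 2 needs $m$ to be fixed, unless P = NP: the spectrum $(1,0,\dots,0)$ with the constraints $X_{ii}=1/n$ encodes maximum cut. The analogous task for the absolute-value map is also NP-hard, since one orbit and one equation encode the partition problem.

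For general convex $\mathcal C$, Corollary 1 has polynomial dependence on $1/\varepsilon$. The next result shows that no algorithm achieves polynomial dependence on $\log(1/\varepsilon)$ in that generality, unless P = NP.

**Proposition 1.** *If $\mathcal C$ is a rational polytope given by inequalities, the task of Theorem 2 is NP-hard for $m=2$.*

*Proof.* By [PV91] and rescaling, it is NP-hard to decide whether a rational polytope $Q\subseteq[-1,1]^k$ contains a point with $u_2\le u_1^2$. The minimum of $u_2-u_1^2$ is attained at a vertex. If positive, it is therefore at least $2^{-\mathrm{poly}}$.

Let $n=k+3$, $a=(n-1,n-1,n-2,\dots,1)$ and $\beta=-10n^3$. Let $\mathcal C$ consist of the vectors $\mu$ with

$$\mu_1=3+t,\qquad\mu_2=3-t,\qquad\mu_{j+2}=u_j-3j\quad(1\le j\le k),\qquad\langle a,\mu\rangle=\beta,$$

where $u\in Q$ and $(1+u_2)/2\le t\le2$. These vectors are nonincreasing, and all their gaps except possibly the first are at least one. Maximize $\langle\operatorname{Diag}(a),X\rangle$ over $\mathcal S$, subject to

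$$X_{12}=X_{33}+3,\qquad X_{11}-X_{22}=1-(X_{44}+6).$$

For $X\in\mathcal S$, let $P_j$ project onto the first $j$ coordinates, and let $P_j'$ project onto the top $j$ eigenvectors. Summation by parts gives

$$\begin{aligned}
\beta-\langle\operatorname{Diag}(a),X\rangle
&=\sum_{j,l<n}(a_j-a_{j+1})(\mu_l-\mu_{l+1})\big(\min\{j,l\}-\operatorname{tr}P_jP_l'\big)\\
&\ge\tfrac12\sum_{j=2}^{n-1}\|P_j-P_j'\|^2.
\end{aligned}\tag{10}$$

So the value $\beta$ is attained exactly when $X=X'\oplus\operatorname{Diag}(\mu_3,\dots,\mu_n)$, where $X'$ has eigenvalues $3\pm t$. Such an $X'$ can satisfy the side constraints exactly when

$$t^2=u_1^2+(1-u_2)^2/4.$$

This equation is compatible with $(1+u_2)/2\le t\le2$ exactly when $u_2\le u_1^2$.

By (10), a matrix satisfying (6) with objective at least $\beta-\varepsilon$ yields a point $u\in Q$ with $u_2-u_1^2\le n^{O(1)}\sqrt\varepsilon$. An accuracy $\varepsilon=2^{-\mathrm{poly}}$ therefore decides the original problem. Scaling the data into the unit ball changes the required accuracy only by a polynomial factor. ∎
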